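# A Short Proof of the SE-POPO Bound, and Avoiding exp(R) without a Burn-in

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Chen, Sun and Zhang (2025) give a sample complexity bound for the online RLHF algorithm SE-POPO that is polynomial in the reward range $R$. We prove their theorem by a short, self-contained argument, and lower the power of $R$ from $R^8$ to $R^7$. The proof uses one supermartingale, one determinant potential and one pigeonhole step. The original proof requires a number of samples exponential in $R$, a condition absent from the theorem's statement. Our bound holds for every sample size and displays this burn-in as a lower-order term. We show that SE-POPO cannot avoid such a term. We then give a different sampling rule that satisfies the stated bound with no burn-in, using $O(dR^4\log(|\mathcal R|/\delta)/\epsilon^2)$ comparisons.

## 1 Introduction

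Online Reinforcement Learning from Human Feedback (RLHF) improves a policy by asking which of two responses is better. Under the Bradley–Terry model, the answer carries little information when the two rewards are far apart. Standard guarantees therefore grow exponentially with the reward range $R=R_{\max}$, and Xie et al. (2025) asked whether this can be avoided.

Chen et al. (2025) address the question with SE-POPO. Their main result, Theorem 3.5, states that with $K=\lceil R\rceil$ intervals of $T$ rounds, and $N=KT$ comparisons in total, the output satisfies

$$
\mathrm{SubOpt}(\bar\pi)\le\tilde O\left(\sqrt{\frac{dR^8\log(|\mathcal R|/\delta)}{N}}+\beta R^3C_{\rm KL}\right)\tag{1}
$$

with probability $1-\delta$. Their proof combines seven lemmas, two covariance matrices and an induction on tail probabilities. At the end of their Appendix D, it also assumes, up to logarithmic factors, that

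$$
T\ge de^{2R}\log(|\mathcal R|/\delta)/R.\tag{2}
$$

This raises the question:

> **How much of this machinery does (1) need, and does it need the burn-in (2)?**

Our contributions are as follows. Earlier work is discussed in Appendix A.

- **A short proof of the main theorem.** Theorem 3.3 bounds the suboptimality of SE-POPO for every $T$. Under (2) it implies (1), with smaller powers of $R$ in both terms. The whole proof is in Appendices B–D. Apart from elementary inequalities, it uses only Ville's inequality.
- **SE-POPO needs a burn-in.** Without a condition like (2), bound (1) is false for SE-POPO (Proposition 4.1). The original statement must therefore be read with such a condition.
- **The bound without a burn-in.** Another algorithm satisfies (1) for every $N$, with $R^4$ in place of $R^8$ and no $\beta$ term (Theorem 4.2).

The first result does not depend on the other two.

## 2 RLHF Preliminaries

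We work in the setting of Chen et al. Prompts $x$ are drawn from $\rho$. A *query* is a triple $\xi=(x,y,y')$ consisting of a prompt and two responses. For a reward $r$, write

$$
\Delta_r(\xi)=r(x,y)-r(x,y'),\qquad p_r(\xi)=\sigma(\Delta_r(\xi)),\qquad \sigma(u)=\frac1{1+e^{-u}}.
$$

**Assumption 2.1 (Bradley–Terry model).** The label of $\xi$ prefers $y$ with probability $p^\star(\xi)=p_{r^\star}(\xi)$, where $r^\star$ takes values in $[0,R]$ and $R\ge1$.

**Assumption 2.2 (Realizable linear rewards).** The reward $r^\star$ belongs to a finite class $\mathcal R$. Each $r\in\mathcal R$ has the form $\langle\phi(x,y),\theta\rangle$ with $\theta\in\mathbb R^d$ and $\|\theta\|\le R$. The difference $z(\xi)=\phi(x,y)-\phi(x,y')$ has norm at most $1$.

In particular, $|\Delta_r|\le R$ for all $r\in\mathcal R$. We write $P_r(o)$ for the probability that $r$ assigns to a label $o$ of the current query. Maxima over responses are assumed to be attained.

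**Performance metrics.** Let $\pi^\star$ be supported on the maximizers of $r^\star(x,\cdot)$, and let $C_{\rm KL}=\mathbb E_x\,\mathrm{KL}(\pi^\star(\cdot|x)\,\|\,\pi_{\rm ref}(\cdot|x))$. Draw $y^\star\sim\pi^\star$, $y\sim\pi$ and $y'\sim\pi'$ independently given $x$, and set

$$
\mathrm{SubOpt}(\pi)=\mathbb E\,\Delta_{r^\star}(x,y^\star,y),\qquad
\mathrm{Gap}(\pi,\pi')=\mathbb E\big[p^\star(x,y^\star,y')-p^\star(x,y,y')\big].
$$

**The POPO subroutine.** For $\beta>0$, let $\pi(r)\propto\pi_{\rm ref}\,e^{r/\beta}$. This policy maximizes the expected reward $r$ minus $\beta$ times the expected KL divergence from $\pi_{\rm ref}$. Given a sampler $\pi_{\rm sam}$, let

$$
G(r)=\mathbb E_{x\sim\rho,\;y\sim\pi(r),\;y'\sim\pi_{\rm sam}}\;p_r(x,y,y').
$$

POPO starts with no data and with $\pi_1=\pi_{\rm ref}$. In round $t$ it queries $x\sim\rho$, $y\sim\pi_t$, $y'\sim\pi_{\rm sam}$. With $\ell_t$ the negative log-likelihood of the first $t$ labels, it sets $\pi_{t+1}=\pi(r_{t+1})$, where

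$$
r_{t+1}\in\arg\max_{r\in\mathcal R}\big\{-\ell_t(r)+\alpha G(r)I_t(r)\big\},\qquad
I_t(r)=\mathbf 1\Big\{\ell_t(r)\le\min_{\mathcal R}\ell_t+\gamma\Big\}.\tag{3}
$$

It returns the uniform mixture of $\pi_1,\dots,\pi_T$.

**The SE-POPO algorithm.** Set $\bar\pi_0=\pi_{\rm ref}$. For $k=1,\dots,K$, let $\bar\pi_k$ be the output of POPO with sampler $\bar\pi_{k-1}$. Return $\bar\pi_K$.

## 3 A Short Analysis of SE-POPO

### 3.1 From preferences to rewards

Chen et al. observe that each call to POPO should gain about one unit of reward over its sampler. We turn this observation into a pigeonhole argument. Draw one response from each of $\bar\pi_0,\dots,\bar\pi_K$. There is no room for $K\ge R$ gains of one unit unless the last response is optimal. At the last step that gains less, the sigmoid is not saturated, so that step's preference gap controls the final reward gap.

**Lemma 3.1 (Reward gap from preference gaps).** *For any $K\ge R$ and any policies $\bar\pi_0,\dots,\bar\pi_K$,*

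$$
\mathrm{SubOpt}(\bar\pi_K)\le10R\sum_{k=1}^K\mathrm{Gap}(\bar\pi_k,\bar\pi_{k-1}).
$$

This replaces the original reduction lemma, the induction on tail probabilities and the separate treatment of the last interval.

### 3.2 Theoretical Guarantees

Fix $\delta\in(0,1/e]$, and put

$$
K=\lceil R\rceil,\qquad L=\log\frac{K|\mathcal R|}{\delta},\qquad\gamma=2L,\qquad\lambda=\frac{dL\log(1+TR^2)}{T}.
$$

To analyze POPO, we choose one weight for each query so that the weighted squared reward error is at most a squared Hellinger-type distance. The same weighted error controls both the first- and second-order terms of the preference error. One population covariance matrix then suffices, and no comparison of empirical and population errors is needed.

**Theorem 3.2.** *Under Assumptions 2.1 and 2.2, for any sampler, any $T\ge1$ and any $\alpha,\beta>0$, the output $\bar\pi$ of POPO satisfies, with probability at least $1-\delta/K$,*

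$$
\mathrm{Gap}(\bar\pi,\pi_{\rm sam})\le5R\sqrt\lambda+13e^R\lambda+\frac{2L}\alpha+\frac{\beta C_{\rm KL}}4.
$$

Summing over the intervals gives the main theorem.

**Theorem 3.3.** *Under Assumptions 2.1 and 2.2, for any $T\ge1$, $\beta>0$ and $\alpha\ge L/(R\sqrt\lambda)$, SE-POPO satisfies, with probability at least $1-\delta$,*

$$
\mathrm{SubOpt}(\bar\pi_K)\le140R^3\sqrt\lambda+260R^2e^R\lambda+5\beta R^2C_{\rm KL}.\tag{4}
$$

*In particular, under (2),*

$$
\mathrm{SubOpt}(\bar\pi_K)\le\tilde O\left(\sqrt{\frac{dR^7\log(|\mathcal R|/\delta)}N}+\beta R^2C_{\rm KL}\right),
$$

*which implies (1).*

**Remark 3.4.** If $C_{\rm KL}$ is bounded and $\beta=o(1/\sqrt T)$, the last term of (4) is negligible. An $\epsilon$-optimal policy is then obtained from $\tilde O(dR^7L/\epsilon^2+dR^3e^RL/\epsilon)$ comparisons. The original proof also produces a term of order $e^R/T$, which it discards using (2). Our leading term for POPO is larger by a factor $\sqrt R$ than the one stated by Chen et al., but Lemma 3.1 saves a factor $R$.

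**Remark 3.5 (Parameters).** Our $\gamma$ is that of Chen et al. after their substitution of $\delta/K$ for $\delta$. Their printed $\alpha$ is of order $T^{-1/2}$. This appears to be an inversion, since their own regret bound contains $T\log(|\mathcal R|/\delta)/\alpha$. Theorem 3.3 covers the reciprocal of the printed value and every larger value.

## 4 Removing the Burn-in

### 4.1 The cause of the burn-in

A good sampler does not guarantee informative comparisons. The class $\mathcal R$ may contain exponentially many rewards, each claiming that a different poor response is the best. Each such response loses to the sampler, and its loss refutes only its own claim. POPO can spend a whole interval trying them.

**Proposition 4.1.** *Let $m$ be a sufficiently large integer, $R=48m$ and $T=\lfloor e^{m/3}\rfloor$. There is an instance satisfying Assumptions 2.1 and 2.2, with $d\le2R$, $|\mathcal R|=T+1$ and $C_{\rm KL}\le2R$, that has the following property. For all $\alpha\ge1/T$, $\gamma\ge1$ and $0<\beta\le1/50$, SE-POPO with $K=R$ returns a policy with $\mathrm{SubOpt}\ge R/7$ with probability at least $0.9$.*

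For $\beta=1/T$ and $\delta=0.1$, the right side of (1) tends to zero on these instances as $m\to\infty$. So (1) fails for SE-POPO without an exponential burn-in, both for the printed $\alpha$ and for its reciprocal.

### 4.2 Algorithm Design

The remedy is to compare poor responses with one another as well. We group responses into unit-width levels of estimated reward, and spend half of the queries within a level. Let $y_r(x)$ be a fixed maximizer of $r(x,\cdot)$.

**Algorithm 1: Level-matched exploration.** The inputs are $N$ and $\eta\in(0,1]$. Let $\nu_1$ be uniform on $\mathcal R$. For $t=1,\dots,N$:

1. Let $\pi_t(\cdot|x)$ be the law of $y_r(x)$ for $r\sim\nu_t$. Let $\bar r_t=\mathbb E_{r\sim\nu_t}r$, and call $\lfloor\bar r_t(x,y)\rfloor$ the *level* of $y$ at $x$.
2. Draw $x\sim\rho$ and a response from $\pi_t(\cdot|x)$. With probability $1/2$, draw its opponent independently from $\pi_t(\cdot|x)$. Otherwise, draw the opponent from $\pi_t(\cdot|x)$ conditioned on the level of the first response. Observe the label $o_t$.
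3. Set $\nu_{t+1}(r)\propto\nu_t(r)\sqrt{P_r(o_t)}\,e^{\eta F_t(r)}$, where
$$F_t(r)=\mathbb E_{x\sim\rho,\;y''\sim\pi_t}\;p_r(x,y_r(x),y'')-\tfrac12\in[0,\tfrac12].$$

Return the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_N$.

### 4.3 Theoretical Guarantees

**Theorem 4.2.** *Under Assumptions 2.1 and 2.2, let $L_0=\log(|\mathcal R|/\delta)$ and $\eta=\min\{1,\sqrt{L_0/(128R^2dN)}\}$. For every $N\ge1$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$
\mathrm{SubOpt}(\bar\pi)\le230R^2\sqrt{\frac{dL_0}N}.
$$

## 5 Limitation & Conclusion

The guarantee of SE-POPO follows from a likelihood supermartingale, a determinant potential and a pigeonhole step. It needs an exponential burn-in, which level-matched comparisons remove.

Algorithm 1 maintains a weight for every reward in $\mathcal R$ and plays unregularized greedy responses. It is a statistical result, and we do not offer an implementation for language models. We also do not claim that the powers of $R$ in Theorems 3.3 and 4.2 are optimal.

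## A Related Works

**Exploration in online RLHF.** The closest work is Chen et al. (2025). SE-POPO, the three-term decomposition in Appendix C and the idea of gaining one unit per interval are theirs. They build on the optimistic likelihood objectives of Cen et al. (2025) and Xie et al. (2025). Li and Yan (2025) prove exponential lower bounds for earlier optimistic schemes. They also obtain polynomial guarantees in a model without prompts, at a cost polynomial in the number of responses.

**Logistic and dueling bandits.** Weighting by the local slope of the sigmoid, and moving the worst-case slope into a second-order term, are ideas of Faury et al. (2020) and Abeille et al. (2021). For other dueling algorithms, C. Zhang et al. (2026) and Ben Yahmed et al. (2026) bound the cumulative regret of both responses. Their leading terms have a milder dependence on $R$ than ours, but their bounds retain an additive exponential term. We know of no earlier bound for linear rewards that, like Theorem 4.2, is polynomial in $d$ and $R$ for all $N$. Proposition 4.1 uses nearly orthogonal vectors in the spirit of the lower bounds of Dong et al. (2019) and Bakhtiari et al. (2025).

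**Proof techniques.** The square-root likelihood argument is standard (T. Zhang, 2006). So is the determinant potential (Hazan et al., 2007; Abbasi-Yadkori et al., 2011). The weight update in Algorithm 1 is a form of Feel-Good Thompson sampling (T. Zhang, 2022), which Li et al. (2024) adapted to dueling bandits. Inequality (9) is the decoupling argument of Russo and Van Roy (2016) and T. Zhang (2022). What we add is the pathwise form of Lemma 3.1, the single weight in Lemma B.1, the instance in Appendix E and the matching by levels.

## B Supporting Lemma

Define

$$
h(u,v)=\Big(\sqrt{\sigma(u)\sigma(-v)}-\sqrt{\sigma(-u)\sigma(v)}\Big)^2\in[0,1].
$$

Expanding squares shows that $\sqrt{\sigma(u)\sigma(v)}+\sqrt{\sigma(-u)\sigma(-v)}=\sqrt{1-h(u,v)}$. For either algorithm, let $h_t(r)$ be the mean of $h(\Delta_r(\xi),\Delta_{r^\star}(\xi))$ over the query of round $t$, given the past. The label $o_t$ then satisfies

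$$
\mathbb E\Big[\sqrt{P_r(o_t)/P_{r^\star}(o_t)}\;\Big|\;\text{past}\Big]\le1-\tfrac12h_t(r)\le e^{-h_t(r)/2}.\tag{5}
$$

**Lemma B.1.**

*(a) If $[u,v]$ meets $[-1,1]$, then $\sigma(v)-\sigma(u)\ge\min\{v-u,1\}/10$.*

*(b) Let $\omega(v)=\frac1{16}\max\{e^{-R},\sigma'(v)/R^2\}$. For $u,v\in[-R,R]$, the quantity $q=\omega(v)(u-v)^2$ satisfies*

$$
q\le h(u,v),\qquad|\sigma(u)-\sigma(v)|\le2R\sqrt q+2e^Rq.
$$

*Proof.* (a) The interval contains a subinterval of length $\min\{v-u,1\}$ inside $[-2,2]$, where $\sigma'>1/10$.

(b) Put $g=|u-v|\le2R$. Substituting the definition of $\sigma$ gives

$$
h(u,v)=\frac{(e^{u/2}-e^{v/2})^2}{(1+e^u)(1+e^v)}=\frac{\sinh^2(g/4)}{\cosh(u/2)\cosh(v/2)}.
$$

The last denominator is at most $e^R$, so $h\ge e^{-R}g^2/16$. It is also at most $e^{g/2}\cosh^2(v/2)=e^{g/2}/(4\sigma'(v))$, so

$$
h\ge\sigma'(v)(1-e^{-g/2})^2\ge\sigma'(v)\Big(\frac g{2+g}\Big)^2\ge\frac{\sigma'(v)g^2}{16R^2}.
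$$

Thus $q\le h$. Since $|\sigma''|\le\sigma'\le1/4$, Taylor's theorem gives

$$
|\sigma(u)-\sigma(v)|\le\tfrac12\sqrt{\sigma'(v)}\,g+\tfrac18g^2\le2R\sqrt q+2e^Rq.\qquad\square
$$

## C Proof of Theorem 3.2

By (5), for each $r$ the process $\exp\big(\frac12[\ell_t(r^\star)-\ell_t(r)+\sum_{s\le t}h_s(r)]\big)$ is a nonnegative supermartingale starting at $1$. Ville's inequality says that such a process ever exceeds $e^L$ with probability at most $e^{-L}$. By a union bound, with probability at least $1-\delta/K$,

$$
\sum_{s\le t}h_s(r)\le\ell_t(r)-\ell_t(r^\star)+2L\qquad\text{for all }r\in\mathcal R\text{ and all }t.\tag{6}
$$

We work on this event. The left side is nonnegative, so $I_t(r^\star)=1$. Also $I_t(r_{t+1})=1$, since otherwise a minimizer of $\ell_t$ would have a larger objective in (3). Hence

$$
|\ell_t(r_{t+1})-\ell_t(r^\star)|\le2L.\tag{7}
$$

Let $\mathbb E_t$ denote the average over the query of round $t$, with the past fixed. For $t\ge2$ we have $G(r_t)=\mathbb E_t\,p_{r_t}$, and therefore

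$$
\mathrm{Gap}(\pi_t,\pi_{\rm sam})=\underbrace{\mathrm{Gap}(\pi(r^\star),\pi_{\rm sam})}_{\text{Term 1}}+\underbrace{G(r^\star)-G(r_t)}_{\text{Term 2}}+\underbrace{\mathbb E_t[p_{r_t}-p^\star]}_{\text{Term 3}}.
$$

**Bounding Term 1.** Since $\sigma'\le1/4$ and $\pi^\star$ plays best responses, Term 1 is at most $\frac14\mathrm{SubOpt}(\pi(r^\star))$. Comparing $\pi(r^\star)$ with $\pi^\star$ in the regularized objective gives $\mathrm{SubOpt}(\pi(r^\star))\le\beta C_{\rm KL}$.

**Bounding Term 2.** Comparing $r_t$ with $r^\star$ in (3) and using (7) bounds Term 2 by $2L/\alpha$.

**Bounding Term 3.** Let $w_t=\theta_t-\theta^\star$ be the difference of the parameters of $r_t$ and $r^\star$, and set

$$
A_t=\mathbb E_t\big[\omega(\Delta_{r^\star})\,zz^\top\big],\qquad V_t=\frac{\mathrm{Id}}{4R^2}+\sum_{s\le t}A_s,\qquad q_t=w_t^\top A_tw_t.
$$

By Lemma B.1(b) and Jensen's inequality, Term 3 is at most $2R\sqrt{q_t}+2e^Rq_t$.

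The same lemma gives $w_t^\top A_sw_t\le h_s(r_t)$ for every $s$. By (6) and (7), $\sum_{s<t}h_s(r_t)\le4L$. Together with $\|w_t\|\le2R$ and $h_t\le1$, this gives

$$
w_t^\top V_tw_t\le1+4L+1\le6L.
$$

Equivalently, $w_tw_t^\top\preceq6L\,V_t^{-1}$. Hence

$$
q_t\le6L\operatorname{tr}(V_t^{-1}A_t)\le6L\log\frac{\det V_t}{\det V_{t-1}},
$$

where the last step applies $1-\mu\le-\log\mu$ to the eigenvalues of $V_t^{-1/2}V_{t-1}V_t^{-1/2}$. Since $A_s\preceq\mathrm{Id}/16$, telescoping yields

$$
\sum_{t=2}^Tq_t\le6Ld\log(1+TR^2)=6T\lambda.\tag{8}
$$

**Finishing up.** The gap of $\bar\pi$ is the average of the gaps of the $\pi_t$. Round $1$ contributes at most $1/T\le e^R\lambda$. By (8) and Cauchy–Schwarz, Term 3 contributes at most $2R\sqrt{6\lambda}+12e^R\lambda$. Adding Terms 1 and 2 proves the theorem. $\square$

## D Proof of Lemma 3.1 and Theorem 3.3

**Proof of Lemma 3.1.** Draw $x\sim\rho$ and, independently given $x$, responses $y_k\sim\bar\pi_k$. Put

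$$
a_k=\max_yr^\star(x,y)-r^\star(x,y_k)\in[0,R],\qquad g_k=\sigma(a_{k-1})-\sigma(a_{k-1}-a_k)\ge0.
$$

Then $\mathbb E\,a_K=\mathrm{SubOpt}(\bar\pi_K)$ and $\mathbb E\,g_k=\mathrm{Gap}(\bar\pi_k,\bar\pi_{k-1})$. It suffices to show that $a_K\le10R\sum_kg_k$ for every outcome.

Suppose $a_K>0$. Then $a_0-a_K<K$, so some $k$ has $a_{k-1}-a_k<1$. Take the last such $k$. All later steps decrease $a$, so $a_k\ge a_K$. The interval $[a_{k-1}-a_k,\,a_{k-1}]$ has length $a_k$ and meets $[0,1]$. Lemma B.1(a) gives

$$
g_k\ge\frac{\min\{a_k,1\}}{10}\ge\frac{a_K}{10R}.\qquad\square
$$

**Proof of Theorem 3.3.** Apply Theorem 3.2 to each of the $K$ calls, conditionally on the earlier calls, and take a union bound. Lemma 3.1, together with $K\le2R$ and $2L/\alpha\le2R\sqrt\lambda$, gives (4).

Under (2), $e^R\sqrt\lambda=\tilde O(\sqrt R)$, so the first term of (4) absorbs the second. Substituting $T=N/K$ gives the last claim. $\square$

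## E Proof of Proposition 4.1

**The instance.** Choose unit vectors $v_1,\dots,v_T\in\mathbb R^{64m}$ with $|\langle v_i,v_j\rangle|\le1/4$ for $i\ne j$. They exist because, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $T^2e^{-2m}<1$. Add two further orthonormal directions $e_1,e_2$, so that $d=64m+2$.

There is one prompt, and the responses are $\mathsf a,\mathsf b,1,\dots,T$. Set

$$
\phi(\mathsf a)=0,\qquad\phi(\mathsf b)=e_1/3,\qquad\phi(j)=(e_2+v_j)/3,
$$

$$
\theta^\star=3m(14e_1+7e_2),\qquad\theta^{(i)}=3m(4e_1+2e_2+4v_i)\quad(1\le i\le T).
$$

Features have norm below $1/2$, and parameters have norm below $R$. The rewards are:

| | $\mathsf a$ | $j\ne i$ | $\mathsf b$ | $i$ |
|---|---|---|---|---|
| $r^\star$ | $0$ | $7m$ | $14m$ | $7m$ |
| $r^{(i)}$ | $0$ | in $[m,3m]$ | $4m$ | $6m$ |

Let $\tau=e^{-R}$. The policy $\pi_{\rm ref}$ plays $\mathsf a$ with probability $1-\tau$, and otherwise plays a uniform response. Thus $C_{\rm KL}=R+\log(T+2)\le2R$.

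**The good event.** Each reward has a best response that leads by at least $2m$. We call it the *mode* of $\pi(r)$. The mass of $\pi(r)$ elsewhere is at most $e^{-2m/\beta}(T+2)/\tau\le\tau$. The mode of $\pi_{\rm ref}$ is $\mathsf a$.

Sample from a mixture by first choosing a component. With probability at least $1-KT(2\tau+e^{-7m})\ge0.9$, every sampled response is the mode of its component, and no label contradicts a strict ordering under $r^\star$. On this event we show by induction that odd calls always select $r^\star$, and even calls never do. A query of $\mathsf a$ against itself costs every reward $\log2$, so we ignore such queries.

**Odd calls.** No component of the sampler has mode $\mathsf b$. Hence

$$
G(r^\star)\ge\sigma(7m)-2\tau>\sigma(6m)\ge G(r^{(i)})\quad\text{for all }i.
$$

If only $r^\star$ has been selected so far in this call, every query has its first response in $\{\mathsf a,\mathsf b\}$ and its second in $\{\mathsf a,1,\dots,T\}$. So $r^\star$ predicts every label with margin at least $7m$, whereas no $r^{(i)}$ has a margin above $6m$. Therefore $r^\star$ minimizes $\ell_t$, and it is the unique maximizer in (3).

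**Even calls.** The sampler is $\frac1T\pi_{\rm ref}+(1-\frac1T)\pi(r^\star)$. If $r^\star$ has not been selected so far in this call, every query has its first response in $\{\mathsf a,1,\dots,T\}$ and its second in $\{\mathsf a,\mathsf b\}$.

Some response $i\in\{1,\dots,T\}$ has not yet appeared in this call. The reward $r^{(i)}$ predicts every label with margin at least $m$. Hence $\ell_t(r^{(i)})\le\min\ell_t+Te^{-m}$, and in particular $I_t(r^{(i)})=1$. Moreover, for large $m$,

$$
G(r^{(i)})-G(r^\star)\ge\big(\sigma(2m)-2\tau\big)-\big(\tfrac12+\tfrac1T+\tau\big)\ge\tfrac13.
$$

Since $\alpha/3\ge1/(3T)>Te^{-m}$, the reward $r^{(i)}$ has a larger objective than $r^\star$ in (3). So $r^\star$ is not selected, and no component of the output has mode $\mathsf b$.

**Finishing up.** The number of calls $K=48m$ is even. The final policy therefore puts mass at most $\tau$ on $\mathsf b$, and its suboptimality is at least $7m(1-\tau)\ge R/7$. $\square$

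## F Proof of Theorem 4.2

We use two elementary facts. First, let $w,z$ be bounded, possibly dependent random vectors in $\mathbb R^n$, and let $\tilde w$ be a copy of $w$ independent of $z$. With $\Sigma=\mathbb E\,zz^\top$ and $\Sigma^+$ its pseudoinverse, Cauchy–Schwarz gives

$$
\mathbb E\langle w,z\rangle\le\sqrt{\mathbb E[z^\top\Sigma^+z]\;\mathbb E[w^\top\Sigma w]}\le\sqrt{n\,\mathbb E\langle\tilde w,z\rangle^2}.\tag{9}
$$

Second, $(\sigma(u)-\sigma(v))^2\le h(u,v)$. Indeed, $\sigma(u)-\sigma(v)=a^2-b^2$ for $a=\sqrt{\sigma(u)\sigma(-v)}$ and $b=\sqrt{\sigma(-u)\sigma(v)}$, and $a+b\le1$ by Cauchy–Schwarz.

**Lemma F.1.** *In every round, $\mathbb E_{r\sim\nu_t}F_t(r)\le8R\sqrt{d\,\mathbb E_{r\sim\nu_t}h_t(r)}$.*

*Proof.* Fix $t$ and $x$, and drop them from the notation. Draw $r\sim\nu$, let $y=y_r$, and let $J$ be the level of $y$. Given these, draw $y'$ from $\pi$ conditioned on level $J$. Draw $y''\sim\pi$ and $\tilde r\sim\nu$ independently of everything else.

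The pair $(y,y')$ is exchangeable, and $y',y''$ are independent with law $\pi$. These two pairs have the laws of the two kinds of query in Algorithm 1. Put

$$
\varepsilon_1=\mathbb E\big[(p_{\tilde r}-p^\star)^2(y,y')\big],\qquad\varepsilon_2=\mathbb E\big[(p_{\tilde r}-p^\star)^2(y',y'')\big].
$$

We have $r(y)\ge r(y')$, and $\mathbb E\,p^\star(y',y'')=1/2$ by symmetry. Since $\sigma'\le1/4$,

$$
\mathbb E\,p_r(y,y'')-\tfrac12\le\underbrace{\tfrac14\mathbb E\,\Delta_r(y,y')}_{\text{Term 1}}+\underbrace{\mathbb E\,(p_r-p^\star)(y',y'')}_{\text{Term 2}}.
$$

**Bounding Term 1.** Fix a pair of responses in the same level. On that pair, let $D=\Delta_{\tilde r}$ and $\bar D=\mathbb ED=\Delta_{\bar r}\in[-1,1]$. Since $|D-\bar D|\le2R$, Lemma B.1(a) gives

$$
\operatorname{Var}D\le20R\,\mathbb E\big[(D-\bar D)(\sigma(D)-\sigma(\bar D))\big]=20R\,\mathbb E\big[(D-\bar D)(\sigma(D)-p^\star)\big].
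$$

The equality holds because $D-\bar D$ has mean zero. By Cauchy–Schwarz, $\operatorname{Var}D\le400R^2\,\mathbb E(\sigma(D)-p^\star)^2$.

Exchangeability gives $\mathbb E\,\Delta_{\bar r}(y,y')=0$. Let $\theta$ and $\bar\theta$ be the parameters of $r$ and $\bar r$. Applying (9) to $w=\theta-\bar\theta$ and $z=\phi(y)-\phi(y')$ now yields

$$
\text{Term 1}=\tfrac14\mathbb E\langle\theta-\bar\theta,z\rangle\le\tfrac14\sqrt{400R^2d\,\varepsilon_1}=5R\sqrt{d\,\varepsilon_1}.
$$

**Bounding Term 2.** There are at most $R+2\le3R$ levels. For a fixed reward $r$ and a level $j$ of positive probability, let $w_j(r)$ be the mean of $(p_r-p^\star)(y',y'')$ when $y'$ is drawn from $\pi$ conditioned on level $j$ and $y''\sim\pi$. Given $J$, the pair $(y',y'')$ is independent of $r$. With $e_J$ the $J$-th coordinate vector, (9) and Jensen's inequality give

$$
\text{Term 2}=\mathbb E\langle w(r),e_J\rangle\le\sqrt{3R\,\mathbb E\,w_J(\tilde r)^2}\le\sqrt{3R\,\varepsilon_2}.
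$$

The sum of the two terms is at most

$$
\sqrt{(25R^2d+3R)(\varepsilon_1+\varepsilon_2)}\le8R\sqrt{d(\varepsilon_1+\varepsilon_2)/2}.
$$

By the second fact above, the mean of $(\varepsilon_1+\varepsilon_2)/2$ over $x$ is at most $\mathbb E_{\nu_t}h_t$. Averaging over $x$ with Jensen's inequality proves the lemma. $\square$

**Finishing up.** If $L_0>128R^2dN$, the claimed bound exceeds $R$ and is trivial. Otherwise, let

$$
Z_t=\mathbb E_{r\sim\nu_t}\Big[\sqrt{P_r(o_t)/P_{r^\star}(o_t)}\;e^{\eta F_t(r)}\Big].
$$

The update gives $\nu_{t+1}(r^\star)=\nu_t(r^\star)e^{\eta F_t(r^\star)}/Z_t$. Since $\nu_1(r^\star)=1/|\mathcal R|$ and $\nu_{N+1}(r^\star)\le1$,

$$
\eta\sum_{t=1}^NF_t(r^\star)\le\log|\mathcal R|+\sum_{t=1}^N\log Z_t.
$$

Write $\bar h_t=\mathbb E_{\nu_t}h_t$. By (5), the bounds $1\le e^{\eta F_t}\le1+2\eta F_t$, and Lemma F.1,

$$
\mathbb E[Z_t\mid\text{past}]\le1+16\eta R\sqrt{d\,\bar h_t}-\tfrac12\bar h_t\le1+128\eta^2R^2d.
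$$

Markov's inequality for $\prod_tZ_t$ now shows that, with probability at least $1-\delta$,

$$
\frac1N\sum_{t=1}^NF_t(r^\star)\le\frac{L_0}{\eta N}+128\eta R^2d\le23R\sqrt{\frac{dL_0}N}.
$$

Finally, Lemma B.1(a) gives $\sigma(a)-\frac12\ge a/(10R)$ for $a\in[0,R]$. Hence $\mathrm{SubOpt}(\pi_t)\le10R\,F_t(r^\star)$, and averaging over $t$ proves the theorem. $\square$
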